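\documentclass[9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,cite}
\newtheorem{asum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}

\begin{document}
\title{Tight Performance Bound of Lifted Control Policy through Disturbance Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the performance of lifted control policies in distributionally robust control. Ma, Ning, Du, and Shi showed that the best Lipschitz lifted policy loses at most $\mathcal{O}(\epsilon)$ against the best Lipschitz additive policy, where $\epsilon$ is the breakpoint spacing, and that this order is tight. We give a short, self-contained proof. Rounding the disturbance randomly to the breakpoints and averaging the control yields a lifted policy whose feasibility, Lipschitz constant, and error are each checked in one line. The resulting bound is explicit, and an instance with a linear cost and a single sample attains it with equality. The same construction proves their asymptotic theorem without its interior-point hypothesis.
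\end{abstract}

\begin{IEEEkeywords}
Distributionally robust control, lifted control policy, randomized rounding, performance bound.
\end{IEEEkeywords}

\section{Introduction}
When the law of a disturbance is known only through data, distributionally robust control guards against every law in an ambiguity set, such as a Wasserstein ball \cite{esfahani}. The search over causal policies is infinite-dimensional, so it is usually confined to a parameterized family. One then wants to know how much this restriction costs.

The lifted control policy (LCP) is one such family. It comes from the piecewise linear decision rules of \cite{georghiou} and the binary rules of \cite{bertsimas}, and the limitations of the former are examined in \cite{thomae}. Ma, Ning, Du, and Shi \cite{ma} applied the LCP to distributionally robust mixed-integer control (DRMIC). They proved that its optimal value converges to that of additive policies \cite[Thm.~1]{ma}. Their main performance guarantee is a tight first-order bound on the gap for continuous controls \cite[Thm.~2]{ma}. Its proof, the only one we know of, interpolates the univariate summands of a policy and estimates them separately. However, the feasible set constrains the sums rather than the summands, which makes this verification long and delicate.

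We keep the interpolant of \cite{ma}, but write it as an average of the whole policy over a randomly rounded disturbance. No estimate then involves the summands. The rounding is classical: its two-point law underlies the Edmundson--Madansky inequality \cite{madansky}, and it is the one-dimensional splitting operator of dual quantization \cite{pages}. Preserving a Lipschitz constant by a monotone coupling is familiar from Bernstein polynomials \cite{lindvall}. A related passage between policies on polytopes and policies on finitely many scenarios appears in \cite{guigues}.

With these tools, we make two contributions.
\begin{itemize}
\item We reprove \cite[Thm.~2]{ma} in full, with an explicit constant and a new example that attains it exactly.
\item We show that the same averaging preserves linear state and input constraints. This removes the interior-point hypothesis from \cite[Thm.~1]{ma} and extends \cite[Thm.~2]{ma} beyond ball-shaped feasible sets.
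\end{itemize}

Section~\ref{prob} states the problem. Section~\ref{lcp} describes the policy spaces and the rounding. Section~\ref{perf} proves both theorems, and Section~\ref{concl} concludes. The Appendix compares our argument with that of \cite{ma}. The computational reformulations of \cite{ma} are independent of these theorems and are not treated here.

\noindent\textbf{Notation:} The horizon is $\mathcal{T}$. The vectors $\bx,\bu,\bgamma,\bxi$ stack the corresponding stage vectors over $t=1,\dots,\mathcal{T}$. We write $\|\cdot\|$ for the 1-norm and its induced matrix norm, and $\|\cdot\|_\infty$ for the supremum norm of a function. Lipschitz constants refer to the 1-norm.

\section{Problem Statement}\label{prob}
Following \cite{ma}, consider the system
\begin{equation}
\bx_{t+1}=\boldsymbol{A}_t\bx_t+\boldsymbol{B}_t\bu_t+\boldsymbol{C}_t\bgamma_t+\boldsymbol{D}_t\bxi_t
\end{equation}
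with a given initial state, controls $\bu_t\in\mathbb{R}^{n_u}$ and $\bgamma_t\in\mathbb{Z}^{n_\gamma}$, and disturbance $\bxi_t\in\mathbb{R}^{n_\xi}$. We use only its stacked form
\begin{equation}\label{stack}
\bx=\boldsymbol{a}+\boldsymbol{B}\bu+\boldsymbol{C}\bgamma+\boldsymbol{D}\bxi ,
\end{equation}
and we set $\beta=\|\boldsymbol{B}\|$.

\begin{asum}
As in \cite{ma}, the disturbance ranges over a box $\varXi=\prod_{t,i}[l_{t,i},v_{t,i}]$.
\end{asum}

A policy is a pair of maps $\bu(\cdot),\bgamma(\cdot)$ on $\varXi$ whose stage-$t$ components depend only on $\bxi_1,\dots,\bxi_t$. By (\ref{stack}), linear constraints on the states, controls, and disturbance take the form
\begin{equation}\label{hard}
\boldsymbol{h}\big(\bu(\bxi),\bgamma(\bxi),\bxi\big)\le\boldsymbol{0},\quad\forall\bxi\in\varXi,
\end{equation}
with $\boldsymbol{h}$ affine. The cost of a policy is
\begin{equation}\label{cost}
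J(\bu,\bgamma)=\sup_{\mathbb{P}\in\mathscr{B}}\E_{\bxi\sim\mathbb{P}}\Bigg[\sum_{t=1}^{\mathcal{T}}\alpha^tc_t(\bx_t,\bu_t,\bgamma_t)\Bigg],
\end{equation}
where $\alpha\in[0,1]$ and $\mathscr{B}$ is any nonempty set of distributions on $\varXi$. For a policy class $\Pi$, let $J^\ast(\Pi)$ be the infimum of $J$ over its feasible members, with $\inf\emptyset=+\infty$. We omit $\bgamma$ when there are no integer controls.

\section{Lifted Control Policy}\label{lcp}
We first recall the policy classes of \cite{ma}, and then construct a map from additive policies to lifted ones.

\subsection{Additive and Lifted Policy Spaces}
On each side $[l,v]$ of $\varXi$, choose breakpoints $l=w_0\le\dots\le w_p=v$, and let $\bw$ collect them all. A \emph{segment} is an interval $[w_{k-1},w_k]$ of positive length, and $\epsilon(\bw)$ is the length of the longest segment.

\begin{defn}[Policy Spaces]\label{spaces}
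A policy is additive if each scalar control at stage $t$ is a sum of univariate functions of the coordinates $\xi_{t',i}$ with $t'\le t$. It belongs to
\begin{itemize}
\item $\mathfrak{N}^u$ if the summands are continuous;
\item $\Pi^u(\bw)$ if they are continuous and affine on each segment;
\item $\mathfrak{N}^\gamma$ if they are integer-valued, right-continuous step functions with finitely many jumps;
\item $\Pi^\gamma(\bw)$ if they are such step functions and jump only at $w_1,\dots,w_{p-1}$.
\end{itemize}
The subclasses $\mathfrak{N}^u_{L_\pi}$ and $\Pi^u_{L_\pi}(\bw)$ require every scalar control $u_{t,j}$ to be $L_\pi$-Lipschitz.
\end{defn}

\begin{rem}
In \cite{ma}, a continuous LCP is an affine function of the features $\min\{s,w_1\}$ and $\max\{\min\{s,w_k\}-w_{k-1},0\}$, $2\le k\le p$, of each observed coordinate $s$. The $k$th feature has slope one on $[w_{k-1},w_k]$ and slope zero elsewhere, so this class is exactly $\Pi^u(\bw)$. Likewise, the integer affine functions of the indicators of $s\ge w_k$, $1\le k<p$, form $\Pi^\gamma(\bw)$.
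\end{rem}

The distance between continuous policies is
\begin{equation}
d(\bu,\bu')=\sum_{t=1}^{\mathcal{T}}\sum_{j=1}^{n_u}\|u_{t,j}-u'_{t,j}\|_\infty .
\end{equation}

\subsection{Rounding of Disturbance}
Let $U$ be uniform on $(0,1)$. Below, $\E$ without a subscript is the expectation over $U$.

\begin{defn}[Averaged Policy]
For $s$ in a segment $[a,b]$, let $r(s)=b$ if $s>a+U(b-a)$, and $r(s)=a$ otherwise. Every breakpoint is left fixed. Let $R(\bxi)$ round each coordinate of $\bxi$ in this way. The averaged version of a policy $\bu$ is
\begin{equation}\label{avg}
\bar{\bu}(\bxi)=\E\,\bu\big(R(\bxi)\big).
\end{equation}
\end{defn}

\begin{lem}\label{round}
Averaging maps $\mathfrak{N}^u$ into $\Pi^u(\bw)$ and fixes every member of $\Pi^u(\bw)$. Moreover, for all $\bxi,\bxi'\in\varXi$, we have $\E R(\bxi)=\bxi$ and
\begin{align}
\E\|R(\bxi)-R(\bxi')\|&=\|\bxi-\bxi'\|,\label{iso}\\
\E\|R(\bxi)-\bxi\|&\le\mathcal{T}n_\xi\,\epsilon(\bw)/2.\label{near}
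\end{align}
\end{lem}

\begin{proof}
For a univariate function $f$ and $s$ in a segment $[a,b]$,
\[
\E f(r(s))=\frac{b-s}{b-a}f(a)+\frac{s-a}{b-a}f(b).
\]
Thus averaging replaces each summand by its piecewise linear interpolant, which gives the first assertion and $\E r(s)=s$. Since $r$ is nondecreasing, $s\ge s'$ implies $\E|r(s)-r(s')|=\E[r(s)-r(s')]=s-s'$. Finally, $\E|r(s)-s|=2(s-a)(b-s)/(b-a)\le(b-a)/2$. Summing over the $\mathcal{T}n_\xi$ coordinates gives (\ref{iso}) and (\ref{near}).
\end{proof}

\section{Performance Analysis}\label{perf}
We now compare each additive policy with its average, first in the limit of fine breakpoints and then for fixed breakpoints. The theorems are numbered as in \cite{ma}. The proof of the main result, Theorem~\ref{main}, uses only Lemma~\ref{round}.

\subsection{Asymptotic Performance Analysis}
In \cite{ma}, the following identity is proved for absolutely continuous costs, provided that for every feasible integer policy the feasible continuous policies have nonempty interior. Continuity alone suffices.

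\begin{thm}[Asymptotic Performance]\label{asym}
If the costs $c_t$ are continuous, then under constraint (\ref{hard}),
\[
\lim_{\delta\searrow0}\ \inf_{\bw:\,\epsilon(\bw)\ge\delta}J^\ast\big(\Pi^u(\bw)\times\Pi^\gamma(\bw)\big)=J^\ast(\mathfrak{N}^u\times\mathfrak{N}^\gamma).
\]
\end{thm}

\begin{proof}
The left side is the infimum over all $\bw$. It is at least the right side because lifted policies are additive.

Conversely, let $(\bu,\bgamma)\in\mathfrak{N}^u\times\mathfrak{N}^\gamma$ be feasible. Choose $\bw$ to contain all jumps of $\bgamma$, so that $\bgamma\in\Pi^\gamma(\bw)$. Along the path $\bxi+\lambda(R(\bxi)-\bxi)$, $0\le\lambda<1$, each coordinate either stays at a breakpoint or stays in the interior of one segment. Hence $\bgamma$ is constant on the path. Applying (\ref{hard}) there and letting $\lambda\to1$ gives
\[
\boldsymbol{h}\big(\bu(R(\bxi)),\bgamma(\bxi),R(\bxi)\big)\le\boldsymbol{0}.
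\]
Since $\boldsymbol{h}$ is affine and $\E R(\bxi)=\bxi$, taking expectations shows that the lifted policy $(\bar{\bu},\bgamma)$ is feasible.

Now refine $\bw$ so that $\epsilon(\bw)\to0$. As $\|R(\bxi)-\bxi\|\le\mathcal{T}n_\xi\epsilon(\bw)$ and $\bu$ is uniformly continuous, $\bar{\bu}\to\bu$ uniformly. By (\ref{stack}), the states also converge uniformly. All states and controls stay in a compact set, on which each $c_t$ is uniformly continuous. Therefore, $J(\bar{\bu},\bgamma)\to J(\bu,\bgamma)$.
\end{proof}

\subsection{Non-asymptotic Performance Analysis}
The next theorem has the hypotheses of \cite[Thm.~2]{ma}. In particular, a ball takes the place of constraint (\ref{hard}).

\begin{thm}[Non-asymptotic Performance Bound]\label{main}
Suppose that there are no integer controls, that each $c_t$ is $L_c$-Lipschitz, and that the feasible set is
\[
\mathfrak{C}=\{\bu\mid d(\bu,\bu^0)\le\rho\},\qquad\bu^0\in\Pi^u(\bw).
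\]
Then, with $K=\frac12(1+\beta)\mathcal{T}^2n_un_\xi L_cL_\pi$,
\begin{equation}\label{bound}
J^\ast(\mathfrak{N}^u_{L_\pi})\le J^\ast\big(\Pi^u_{L_\pi}(\bw)\big)\le J^\ast(\mathfrak{N}^u_{L_\pi})+K\epsilon(\bw).
\end{equation}
In particular, with $n$ equal segments in each coordinate, the gap is at most $K\max_{t,i}(v_{t,i}-l_{t,i})/n$.

The bound is tight. For all $L_c,L_\pi,\rho>0$ and all $n\ge\max\{3,L_\pi/(2\rho)\}$, some instance on $\varXi=[0,1]$ with $n$ equal segments has gap exactly $K\epsilon(\bw)=L_cL_\pi/(2n)$.
\end{thm}

\begin{proof}
The first inequality holds by inclusion. For the second, take $\bu\in\mathfrak{N}^u_{L_\pi}\cap\mathfrak{C}$, and let $f$, $\bar f$, $f^0$ be corresponding scalar components of $\bu$, $\bar{\bu}$, $\bu^0$. By Lemma~\ref{round}, $\bar{\bu}$ is lifted, $f^0$ equals its own average, and
\begin{align*}
|\bar f(\bxi)-f^0(\bxi)|&=\big|\E\,(f-f^0)(R(\bxi))\big|\le\|f-f^0\|_\infty,\\
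|\bar f(\bxi)-\bar f(\bxi')|&\le L_\pi\E\|R(\bxi)-R(\bxi')\|=L_\pi\|\bxi-\bxi'\|,\\
|\bar f(\bxi)-f(\bxi)|&\le L_\pi\E\|R(\bxi)-\bxi\|\le L_\pi\mathcal{T}n_\xi\epsilon(\bw)/2.
\end{align*}
The first line gives $\bar{\bu}\in\mathfrak{C}$, and the second gives $\bar{\bu}\in\Pi^u_{L_\pi}(\bw)$. By (\ref{stack}), the total costs of $\bar{\bu}$ and $\bu$ differ at every $\bxi$ by at most $L_c(1+\beta)\,d(\bar{\bu},\bu)$. Summing the third line over the $\mathcal{T}n_u$ components bounds this quantity by $K\epsilon(\bw)$. Hence $J(\bar{\bu})\le J(\bu)+K\epsilon(\bw)$, and the infimum over $\bu$ yields (\ref{bound}).

For tightness, take $\mathcal{T}=n_u=n_\xi=1$, $\alpha=1$, and an identically zero state, so that $\beta=0$. Put $\epsilon=1/n$, and let $m$ be the midpoint of the segment $[\epsilon,2\epsilon]$. Choose $c_1(x,u)=L_cu$ and $\mathscr{B}=\{\delta_m\}$, the Wasserstein ball of radius zero around one sample. Then $J(u)=L_cu(m)$. Set
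\[
g(\xi)=L_\pi|\xi-m|,
\]
and let the center $u^0$ be the lifted policy equal to $g+\rho$ at $0$ and $1$, and to $g$ at the other breakpoints.

The difference $g-u^0$ lies in $[0,L_\pi\epsilon/2]\subset[0,\rho]$ on $[\epsilon,2\epsilon]$, and in $[-\rho,0]$ elsewhere. Thus $g$ is feasible. Every feasible $L_\pi$-Lipschitz policy $u$ satisfies $u\ge g$ at $0$ and $1$. It then satisfies $u\ge g$ everywhere, because $g$ descends from both ends at the maximal slope. Therefore, $J^\ast(\mathfrak{N}^u_{L_\pi})=J(g)=0$. If $u$ is also lifted, then
\[
J(u)=L_c\frac{u(\epsilon)+u(2\epsilon)}2\ge L_c\frac{g(\epsilon)+g(2\epsilon)}2=\frac{L_cL_\pi\epsilon}{2}=K\epsilon .
\]
So the second inequality in (\ref{bound}) is an equality.
\end{proof}

The two remarks below go beyond \cite[Thm.~2]{ma} and are not needed for its proof.

\begin{rem}[Linear Constraints]
Bound (\ref{bound}) holds with the same $K$ if (\ref{hard}) is imposed instead of, or together with, the ball. Only feasibility has to be rechecked, and $\boldsymbol{h}(\bar{\bu}(\bxi),\bxi)=\E\,\boldsymbol{h}(\bu(R(\bxi)),R(\bxi))\le\boldsymbol{0}$.
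\end{rem}

\begin{rem}[One Instance for Every $n$]
Our example varies with $n$, as does the one in \cite{ma}, and its center is steeper than $L_\pi$. Neither feature is needed for the order $1/n$, as the following multiscale version of the three-point argument of \cite{ma} shows.

Take $\mathcal{T}=2$, $\varXi=[0,1]^2$, $\alpha=1$, $x_2=\xi_1$, and $\bu^0=\boldsymbol{0}$, and let $\mathscr{B}$ contain all distributions. Put $\mu=\min\{1,L_\pi,\rho\}$ and $g(s)=\mu\operatorname{dist}(s,\{1,\frac12,\frac14,\dots\})$, and let $c_1=0$ and $c_2(x,u)=L_c|u-g(x)|$. The feasible policy $u_1=0$, $u_2=g(\xi_1)$ has zero cost. For any $n\ge1$, choose a power of two $b\in(\frac1{2n},\frac1n]$. Then $g$ vanishes at $b/2$ and $b$, and equals $\mu b/4$ midway between them. With $n$ equal segments, a lifted $u_2(\cdot,0)$ is affine on $[0,b]$, so it misses $g$ by at least $\mu b/8$ at one of these three points. Hence the gap is at least $L_c\mu/(16n)$.
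\end{rem}

\section{Conclusion}\label{concl}
We derived both performance theorems of \cite{ma} from the single formula (\ref{avg}). Averaging preserves the ball, unbiasedness preserves the linear constraints, and monotonicity preserves the Lipschitz constant. A linear cost evaluated at one sample attains the resulting bound. As in \cite{ma}, the benchmark is the class of additive policies, and the rate concerns continuous controls.

\appendix
\subsection{Comparison with \cite{ma}}
Equation numbers here refer to the arXiv version of \cite{ma}.

\emph{Upper bound.} That proof first rewrites the gap as a two-player game in (41)--(44), a step we do not need. It checks membership in the ball summand by summand in (46)--(50), where a sum of supremum norms is bounded by the supremum norm of the sum. This requires a suitable distribution of constants among the summands, which is not supplied there: for the summands $1$ and $-1$, the inequality reads $2\le0$. The Lipschitz constant is handled by asserting that the multivariate difference quotient (51)--(52) is maximized at breakpoints. A third estimate, through the nearest breakpoint, bounds the error. The three displayed lines in the proof of Theorem~\ref{main} replace these three arguments. They require no normalization of the summands and no maximization of a quotient.

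\emph{Lower bound.} The example of \cite{ma} uses a nonconvex state-dependent cost, a three-atom distribution, and an optimization over two endpoint values, and it matches the order of the bound. Ours uses a linear cost, one atom, and the pointwise comparison $u\ge g$, and it matches the constant as well.

\end{document}
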